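\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\T{\mathcal{T}}
\def\Sing{\mathcal{S}}
\def\h{\hfill\square}
\def\dom{\operatorname{dom}}
\def\dist{\operatorname{dist}}
\def\bd{\operatorname{bd}}
\def\DC{\operatorname{DC}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf THE DIMENSION OF THE NON-LIPSCHITZ SET OF MINIMAL TIME FUNCTIONS WITH CONSTANT CONVEX DYNAMICS AND $C^q$ TARGETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small\noindent{\bf Abstract.} We study the minimal time function in $\R^n$, $n\ge2$, for an arbitrary constant compact convex dynamic. Let $q\ge1$ be real, and let the target be a closed $C^q$ submanifold, a $C^q$ domain, or more generally a closed set with a Whitney $C^q$ stratification. We prove that the points where the function is finite but not locally Lipschitz form a set of Hausdorff dimension at most $n-1+\min\{1,\max\{1,n-2\}/q\}$. For all $n$ and $q$ we construct a submanifold that attains this bound. When $q<n-2$, the function can be continuous and nowhere Lipschitz on an open set. For $n\ge3$, the known bound $n-1/2$ for $C^2$ domains is still attained by a $C^{n-1}$ domain. The main tool is a Sard theorem for the translations that make an arbitrary closed convex set tangent to a $C^q$ manifold.\\[1ex]
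{\bf Key words.} minimal time function, Lipschitz property, singular subdifferential, Hausdorff dimension, Sard theorem\\[1ex]
{\bf AMS subject classifications.} 49J52, 49N60, 28A78, 58K05}

\section{Introduction and Preliminaries}

The minimal time function is a basic extension of the distance function in variational analysis. Given a nonempty compact convex set $F\subseteq\R^n$, the \emph{dynamic}, and a nonempty closed set $\O\subseteq\R^n$, the \emph{target}, it is defined by
\begin{equation*}
\T(x):=\inf\{t\ge0\;|\;(x+tF)\cap\O\ne\emptyset\}.
\end{equation*}
This function is lower semicontinuous and vanishes exactly on $\O$. The \emph{projection} $\Pi(x):=(x+\T(x)F)\cap\O$ is nonempty whenever $\T(x)<\infty$; see \cite{MN}. Unless $0\in\operatorname{int}F$, Lipschitz continuity may fail. Our subject is the \emph{non-Lipschitz set}
\begin{equation*}
\Sing:=\{x\in\dom\T\;|\;\T\mbox{ is not Lipschitz continuous around }x\}.
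\end{equation*}

We write $\widehat\partial$ for the Fr\'echet subdifferential, and $\widehat N$ and $N$ for the Fr\'echet and limiting normal cones; see \cite{rw}. For a submanifold $M$, the cone $N(z;M)$ is the usual normal space. The \emph{singular subdifferential} $\partial^\infty\psi(x)$ consists of the limits of $\lambda_iv_i$, where $\lambda_i\downarrow0$, $v_i\in\widehat\partial\psi(x_i)$, $x_i\to x$, and $\psi(x_i)\to\psi(x)$. The following criterion is due to Mordukhovich.

\begin{Theorem}\label{crit}{\rm(\cite[Theorem 9.13]{rw})} A lower semicontinuous function $\psi:\R^n\to(-\infty,\infty]$ is Lipschitz continuous around $x\in\dom\psi$ exactly when $\partial^\infty\psi(x)=\{0\}$.
\end{Theorem}

Nam and Lafferriere \cite{NL} used this criterion to obtain pointwise conditions for the Lipschitz continuity of $\T$ in terms of normals to $\O$. We ask how large the set is on which every valid condition of this kind must fail. We note that at points outside $\O$ their condition needs a correction. In \cite[Theorem 3.7 and Corollary 3.9]{NL} only normals $v\in F^\perp$ are excluded, whereas the argument requires excluding those with $\max_{f\in F}\la -v,f\ra=0$. All our examples have $F^\perp=\{0\}$.

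The size of $\Sing$ has been studied in control theory. Colombo, Nguyen, and Nguyen \cite{CNN} proved that it is $(n-1)$-rectifiable for normal linear systems with a one-point target. If the target has the inner ball property and the minimal time is continuous, then the non-Lipschitz set has dimension at most $n-1/2$; see \cite{CMaN}. This bound and its H\"older analogues go back to Marigonda, Nguyen, and Vittone \cite{MNV}, who also showed that $n-1/2$ is sharp for functions whose hypograph satisfies an exterior sphere condition. Better estimates hold under additional hypotheses on the target, such as smallness of the set where the Hamiltonian vanishes \cite{CMN,CMaN}. These results allow state-dependent dynamics, but they do not say what is gained from higher smoothness of the target alone.

For real $q\ge1$, the class $C^q$ consists of the $C^{\lfloor q\rfloor}$ maps whose highest derivatives are locally H\"older continuous with exponent $q-\lfloor q\rfloor$. We call $\O$ a \emph{$C^q$ target} if it is a union of countably many $C^q$ submanifolds $M$, the \emph{strata}, such that
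\begin{equation}\label{strata}
N(z;\O)\subseteq N(z;M)\mbox{ for all }z\in M.
\end{equation}
This covers closed sets with a Whitney $C^q$ stratification. In particular, it covers closed $C^q$ submanifolds, sets defined by finitely many $C^q$ constraints with linearly independent active gradients, and \emph{$C^q$ domains}, that is, closed sets that coincide near each boundary point with one side of a $C^q$ hypersurface.

Our main result (Theorems \ref{upper} and \ref{sharp}) is that, for all $n\ge2$ and $q\ge1$, the largest Hausdorff dimension of $\Sing$ over all dynamics and all $C^q$ targets is exactly
\begin{equation}\label{main}
n-1+\min\Big\{1,\frac{\max\{1,n-2\}}{q}\Big\}.
\end{equation}
For closed $C^q$ submanifolds of a fixed dimension $1\le k\le n-2$, it is exactly $n-1+\min\{1,k/q\}$. For $C^q$ domains it equals $n-1/2$ throughout the range $2\le q\le n-1$, so that these additional derivatives gain nothing. For domains with $n\ge4$ and $q>n-1$, our upper and lower bounds do not match; see Remark \ref{open}.

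Since $F$ has no smoothness, the classical Sard theorem does not apply. Section 2 supplies a substitute. It combines Yomdin's method of polynomial approximation \cite{Y} with the cap covering idea of Ewald, Larman, and Rogers \cite{ELR}, which was applied to differences of convex functions in \cite{PZ}. Section 3 gives the upper bounds. Section 4 gives the examples, which develop Whitney's construction \cite{W}.

Throughout, $n\ge2$, norms are Euclidean, $\B$ is the closed unit ball, $|X|$ is the Lebesgue outer measure of a set $X$, and $\dim$ is the Hausdorff dimension. Constants $C$ may change from line to line.

\section{Tangential Translations via Convex Approximation}

Let us begin with a volume estimate for a pair of convex functions. For a convex function $\psi$ with conjugate $\psi^*$, put $\partial_\delta\psi(p):=\{\xi\;|\;\psi^*(\xi)+\psi(p)-\la p,\xi\ra\le\delta\}$.

\begin{Proposition}\label{caps} Let $\psi_1,\psi_2:\R^m\to\R$ be convex and $L$-Lipschitz, where $L\ge1$, and let $0<\delta\le1$. Let $W$ be the set of $(a,b)\in\R^m\times\R$ for which there exist $p\in L\B$ and $\xi_i\in\partial_\delta\psi_i(p)$, $i=1,2$, with
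\begin{equation*}
\|a-\xi_1+\xi_2\|\le\delta,\qquad |b-\la p,a\ra+\psi_1(p)-\psi_2(p)|\le\delta.
\end{equation*}
Then $|W|\le CL^m\delta$, where $C$ depends only on $m$.
\end{Proposition}
{\bf Proof.} Define
\begin{equation*}
\psi:=\psi_1+\psi_2+\tfrac12\|\cdot\|^2,\quad u_p(\xi):=\psi^*(\xi)+\psi(p)-\la p,\xi\ra,\quad S_p:=\{u_p\le2\delta\}.
\end{equation*}
The function $u_p$ is finite, convex, and has minimum $0$. Hence $|\{u_p\le2\lambda\delta\}|\le\lambda^m|S_p|$ for $\lambda\ge1$. For $p\in L\B$, the convex set $S_p$ lies in $6L\B$ and contains a ball of radius $\delta$. By John's theorem, there are a point $c_p$ and an ellipsoid $E_p=-E_p$ with $c_p+2E_p\subseteq S_p\subseteq c_p+2mE_p$. Choose a maximal disjoint family of sets $c_{p_j}+E_{p_j}$ with $p_j\in L\B$. It is finite, and
\begin{equation}\label{sum}
\sum_j|S_{p_j}|\le CL^m.
\end{equation}

Given $p\in L\B$, choose $j$ and $\eta\in(c_p+E_p)\cap(c_{p_j}+E_{p_j})$. The affine function $u_{p_j}-u_p$ is at most $2\delta$ at $\eta$ and at least $-2\delta$ on $\eta+E_p\subseteq S_p$. Its linear part is therefore bounded by $4\delta$ on $E_p$. Since $S_p\subseteq\eta+(2m+1)E_p$, we obtain $u_{p_j}\le C\delta$ on $S_p$.

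Now take $(a,b)\in W$ with its $p,\xi_1,\xi_2$, and choose $j$ as above. Then $\xi:=\xi_1+\xi_2+p\in S_p$. The numbers $\beta_i:=\psi_i(p_j)-\psi_i(p)-\la\xi_i,p_j-p\ra$ are at least $-\delta$, and
\begin{equation*}
\beta_1+\beta_2+\tfrac12\|p_j-p\|^2=u_{p_j}(\xi)-u_p(\xi)\le C\delta.
\end{equation*}
Thus $|\beta_i|\le C\delta$, $\|p_j-p\|\le C$, and $\xi_i\in A_i:=\partial_{C\delta}\psi_i(p_j)$. Moreover,
\begin{equation*}
|b-\la p_j,a\ra+\psi_1(p_j)-\psi_2(p_j)|\le\delta+|\beta_1-\beta_2|+|\la p-p_j,a-\xi_1+\xi_2\ra|\le C\delta.
\end{equation*}
So for fixed $j$ and $a$, the number $b$ lies in an interval of length $C\delta$. The set $A_1+A_2+p_j+\delta\B$ is contained in $S:=\{u_{p_j}\le C\delta\}$ for a larger $C$. Hence $a\in A_1-A_2+\delta\B$ lies in a fixed translate of $S-S$. By John's theorem again, $|S-S|\le C|S|\le C|S_{p_j}|$. Fubini's theorem and (\ref{sum}) give the result. $\h$\vspace*{0.05in}

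A semialgebraic set has \emph{complexity} at most $d$ if it is a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$. The complexity of a function is that of its graph. We use cell decomposition and its $C^r$ version, in which the number and complexity of the cells are bounded in terms of $r$, the dimension, and the complexity of the data \cite{vdD}.

We also use the theorem of Kurdyka and Parusi\'nski \cite{KP}: a semialgebraic family of subsets of $\R^m$ splits into finitely many semialgebraic families such that any two points of a fiber are joined, within that fiber, by an arc of length at most $C(m)$ times their distance. It has the following standard consequence.

\medskip\noindent
{\bf (G)} \emph{A semialgebraic set $Z\subseteq\R^m$ of dimension less than $m$ and bounded complexity is covered by boundedly many graphs of semialgebraic functions defined on coordinate hyperplanes, with bounded complexities and Lipschitz constants.}

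\medskip\noindent
Indeed, split $Z$ into manifolds on each of which some coordinate vector has distance at least $m^{-1/2}$ from all tangent spaces. Cell decomposition splits these into graphs of $C^1$ functions with derivatives bounded by $\sqrt m$. By the quoted theorem, their domains split into pieces on which the functions are $C$-Lipschitz. Extend each such function $\theta$ by $\inf_u\{\theta(u)+C\|\cdot-u\|\}$.

Write $f\in\DC(L)$ if $f=f^+-f^-$ with $f^\pm$ convex and $L$-Lipschitz on the whole space. Then
\begin{equation}\label{comp}
\Lambda\in\DC(L_1),\ f_1,\ldots,f_r\in\DC(L_2)\ \Rightarrow\ \Lambda(f_1,\ldots,f_r)\in\DC(C_rL_1L_2),
\end{equation}
because each of $\Lambda^\pm(f_1,\ldots,f_r)+L_1\sum_l(f_l^++f_l^-)$ is a supremum of convex functions.

\begin{Proposition}\label{dc} Given $m$, $d$, $L\ge1$, and $\ve>0$, there is $C$ with the following property. Let $h:\R^m\to\R$ be a semialgebraic function of complexity at most $d$, possibly discontinuous, with $\|\nabla h\|\le L$ almost everywhere, and let $0<\delta<1$. Then there is a family of at most $C\delta^{-\ve}$ functions in $\DC(C\delta^{-\ve})$ such that, for each $p\in[-L,L]^m$ outside a set of measure at most $\delta$, some member $f$ satisfies
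\begin{equation*}
|h(p)-f(p)|\le\delta\quad\mbox{and}\quad\|\nabla h(p)-\nabla f(p)\|\le\delta.
\end{equation*}
\end{Proposition}
{\bf Proof.} We may assume that $\delta$ is small and $\ve<1/2$. Let us first prove the statement without the gradient estimate, by induction on $m$. For $m=0$ the function is a constant. For the inductive step, since $\ve$ is arbitrary, it suffices to obtain the error $C\delta$ outside a set of measure $C\delta^{1/2}$.

Fix an integer $r\ge4/\ve$. There is a closed semialgebraic set $Z$ of dimension less than $m$ and bounded complexity such that, on each component of $\R^m\setminus Z$, the function $h$ is $C^{r+1}$ and none of the derivatives $\partial_i^lh$, $l\le r+1$, changes sign. Let $\Gamma$ be the union of the graphs given by (G) and one coordinate hyperplane. Then
\begin{equation}\label{gromov}
|\partial_i^rh(p)|\le C\dist(p,\Gamma)^{1-r}\mbox{ for }p\notin\Gamma.
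\end{equation}
This follows by a device of Gromov \cite{G}. For $2\le l\le r$, the function $|\partial_i^lh|$ is monotone on each segment $[p-te_i,p+te_i]$ that avoids $Z$. So $t|\partial_i^lh(p)|$ is at most twice the maximum of $|\partial_i^{l-1}h|$ on the segment. Iterating down to $|\partial_ih|\le L$ gives (\ref{gromov}).

Discard the points of the cube within distance $\delta$ of $\Gamma$; they have measure at most $C\delta$. Assign every other point $p$ to a nearest graph. After relabeling the coordinates, this graph is $\{p_m=\theta(p')\}$, where $p=(p',p_m)$. The number $s:=p_m-\theta(p')$ satisfies
\begin{equation*}
\delta\le|s|\le C\dist(p,\Gamma)\le C.
\end{equation*}
Cover this range of $s$ by at most $C\delta^{-2/r}$ intervals of the form $\pm[t,(1+\delta^{1/r})t]$. Fix one graph and one such interval $I=[s_0,s_0+\eta]$. For $0\le l<r$, set
\begin{equation*}
h_l(p'):=h\big(p',\theta(p')+s_0+l\eta/r\big)
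\end{equation*}
if the argument of $h$ is outside $Z$, and $h_l(p'):=0$ otherwise. The functions $\theta,h_0,\ldots,h_{r-1}$ of $m-1$ variables have bounded complexity, and their gradients are bounded by $C$ almost everywhere.

Let $p$ be assigned to this graph, with $s\in I$. Since $\eta\le\delta^{1/r}|s|$, the segment $\{p'\}\times(\theta(p')+I)$ has distance at least $\dist(p,\Gamma)/2$ from $\Gamma$. In particular, $|h_l(p')-h_0(p')|\le L\eta$. Let $\lambda_l$ be the Lagrange basis polynomials for the nodes $l/r$, $0\le l<r$. By (\ref{gromov}), interpolation along the segment has error at most $C\eta^r|s|^{1-r}\le C\delta$, that is,
\begin{equation*}
h(p)=h_0(p')+\sum_{l\ge1}\big(h_l(p')-h_0(p')\big)\lambda_l\Big(\frac{s-s_0}{\eta}\Big)+O(\delta).
\end{equation*}
Fix $\Lambda\in C_c^\infty(\R^r)$ equal to $\sum_{l\ge1}u_l\lambda_l(u_0)$ on $[-L,L]^r$. Adding $C\sqrt{1+\|u\|^2}$ makes $\Lambda$ convex, so $\Lambda\in\DC(C)$. The function $\Lambda_\eta:=\eta\Lambda(\cdot/\eta)$ belongs to the same class, and
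\begin{equation*}
h(p)=h_0+\Lambda_\eta\big(p_m-\theta-s_0,\,h_1-h_0,\ldots,h_{r-1}-h_0\big)+O(\delta),
\end{equation*}
where $\theta$ and the $h_l$ are evaluated at $p'$. Apply the inductive hypothesis to these $r+1$ functions with the exponent $\ve/(2r+2)$, and substitute all combinations of their approximants. By (\ref{comp}), this gives at most $C\delta^{-\ve/2}$ functions in $\DC(C\delta^{-\ve})$. Outside a set of measure $C\delta$, one of them is within $C\delta$ of $h(p)$. Collecting all graphs and intervals, we have at most $C\delta^{-\ve}$ functions and an exceptional set of measure $C\delta^{1-2/r}\le C\delta^{1/2}$. This finishes the induction.

To obtain the gradient estimate, apply what has been proved with $\delta^5$ and $\ve/5$ in place of $\delta$ and $\ve$. Let $f$ be in the resulting family and put $u:=h-f$. Almost every line parallel to a coordinate axis meets $Z$ in boundedly many points. Between these points, the derivatives of $h$, $f^+$, and $f^-$ along the line are monotone and bounded by $C\delta^{-\ve}$. Thus, up to finitely many points, the line splits into $C\delta^{-1-\ve}$ open intervals on which $u$ is Lipschitz and $u'$ oscillates by at most $\delta/2$. If $|u'|>\delta$ somewhere on such an interval, then the part of it where $|u|\le\delta^5$ has length at most $4\delta^4$. Integrate over the lines, and sum over the axes and the family. Outside a set of measure $C\delta^{3-2\ve}$, the inequality $|h-f|\le\delta^5$ then implies $\|\nabla h-\nabla f\|\le\sqrt m\,\delta$. It remains to replace $\delta$ by $\delta/C$. $\h$\vspace*{0.05in}

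Let $1\le k\le n-1$, and let $G=(G',G_n)$ be a $C^1$ map from an open subset of $\R^k$ to $\R^{n-1-k}\times\R$. For $\zeta=(y,u)\in\R^k\times\R^{n-1-k}$, put
\begin{equation*}
z_G(\zeta):=(y,G(y)),\qquad p_G(\zeta):=\big(\nabla G_n(y)-DG'(y)^Tu,\;u\big).
\end{equation*}
The vectors $(p_G(\zeta),-1)$ are exactly the normals to the graph of $G$ at $z_G(\zeta)$ whose last coordinate is $-1$.

\begin{Proposition}\label{poly} Let $P:\R^k\to\R^{n-k}$ be a polynomial map of degree at most $d$ with coefficients bounded by $L$. Let $K\subseteq L\B$ be nonempty, compact, and convex, and let $0<\delta<1$. Denote by $X$ the set of $x\in\R^n$ for which there exist $\zeta\in[-1,1]^{n-1}$, $w\in K$, and $p\in\R^{n-1}$ with
\begin{equation*}
(p,-1)\in N(w;K),\qquad\|p-p_P(\zeta)\|\le L\delta,\qquad\|x-z_P(\zeta)+w\|\le L\delta.
\end{equation*}
Then $|X|\le C\delta^{1-\ve}$ for every $\ve>0$, where $C$ depends only on $n,d,L,\ve$.
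\end{Proposition}
{\bf Proof.} We may assume that $\delta$ is small. Put $Q:=(-2,2)^{n-1}$ and $\kappa:=\delta^{n+1}$. Add $\tau\|y\|^2/2$ to the last component of $P$, where $0\le\tau\le\delta$, and let $z=(z',z_n)$ and $\pi$ be the resulting perturbations of $z_P$ and $p_P$. Then $\det D\pi(\zeta)=\det(A(\zeta)+\tau I)$ for a symmetric $k\times k$ matrix $A(\zeta)$ independent of $\tau$. For fixed $\zeta$, this determinant has modulus at least $\kappa^k$ for all $\tau$ outside a set of length $2k\kappa$. By Fubini's theorem, we can fix $\tau$ so that
\begin{equation}\label{jac}
\big|\{\zeta\in Q\;|\;|\det D\pi(\zeta)|<\kappa^k\}\big|\le C\delta^n.
\end{equation}

On $Q_0:=\{\zeta\in Q\;|\;\det D\pi(\zeta)\ne0\}$, the map $\pi$ is a local diffeomorphism with finite fibers. Cell decomposition gives boundedly many smooth inverse branches $\zeta_i:V_i\to Q_0$, of bounded complexity and with $V_i$ open, whose images cover almost all of $Q_0$. Define
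\begin{equation*}
h_i(p):=\la(p,-1),z(\zeta_i(p))\ra\mbox{ on }V_i,\qquad h_i:=0\mbox{ elsewhere}.
\end{equation*}
Since $(p,-1)$ is normal to the graph, $\nabla h_i=z'\circ\zeta_i$ on $V_i$. These gradients and the sets $V_i$ are uniformly bounded.

Apply Proposition \ref{dc} to each $h_i$ with the accuracy $\kappa^k\delta^n$, which is a fixed power of $\delta$, and with a sufficiently small exponent. We obtain at most $C\delta^{-\ve/n}$ functions in $\DC(C\delta^{-\ve/n})$. By (\ref{jac}) and the change of variables formula, every $\tilde\zeta\in Q$ outside a set of measure $C\delta^n$ has the following property. For one of these functions $f$, both $f^+$ and $f^-$ are differentiable at $\tilde p:=\pi(\tilde\zeta)$, and
\begin{equation}\label{good}
|f(\tilde p)-\la(\tilde p,-1),z(\tilde\zeta)\ra|\le\delta,\qquad\|\nabla f(\tilde p)-z'(\tilde\zeta)\|\le\delta.
\end{equation}
A ball of radius $\delta$ in $Q$ has measure comparable to $\delta^{n-1}$, so it contains such a point.

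Take $x=(a,b)\in X$ with its $\zeta$, $p$, and $w=(w',w_n)$. Choose $\tilde\zeta$ as above within distance $\delta$ of $\zeta$. Then $\tilde p=p+O(\delta)$ and $x=z(\tilde\zeta)-w+O(\delta)$. The convex function $\sigma(\cdot):=\max_{v\in K}\la(\cdot,-1),v\ra$ is $L$-Lipschitz, and its affine minorant $\la(\cdot,-1),w\ra$ touches it at $p$. Hence
\begin{equation*}
\sigma(\tilde p)=\la(\tilde p,-1),w\ra+O(\delta),\qquad w'\in\partial_{C\delta}\sigma(\tilde p).
\end{equation*}
Set $\psi_1:=f^+$, $\psi_2:=f^-+\sigma$, $\xi_1:=\nabla f^+(\tilde p)$, and $\xi_2:=\nabla f^-(\tilde p)+w'$. Then $\xi_i\in\partial_{C\delta}\psi_i(\tilde p)$, and (\ref{good}) gives
\begin{equation*}
a=\xi_1-\xi_2+O(\delta),\qquad\la\tilde p,a\ra-b=\psi_1(\tilde p)-\psi_2(\tilde p)+O(\delta).
\end{equation*}
So $X$ is covered by $C\delta^{-\ve/n}$ sets of the type considered in Proposition \ref{caps}, each of measure at most $C\delta^{1-(n-1)\ve/n}$. $\h$\vspace*{0.05in}

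For a submanifold $M$ and a closed convex set $K$ in $\R^n$, call $(z,w)\in M\times K$ a \emph{contact pair} if $N(z;M)\cap N(w;K)\ne\{0\}$. This means that the translate $z-w+K$ is tangent to $M$ at $z$.

\begin{Theorem}\label{sard} Let $M\subseteq\R^n$ be a $C^q$ submanifold, $q\ge1$, and let $K\subseteq\R^n$ be closed and convex. Let $E$ be a set of contact pairs covered by countably many Lipschitz images of subsets of $\R^{n-1+e}$, where $e\ge0$ is an integer. Then
\begin{equation*}
\dim\{z-w\;|\;(z,w)\in E\}\le n-1+e/q.
\end{equation*}
This applies to the set of all contact pairs with $e=\dim M$.
\end{Theorem}
{\bf Proof.} The last assertion holds because contact pairs lie in $M\times\bd K$. The estimate is immediate if $q=1$ or if $k:=\dim M$ is $0$ or $n$, so we exclude these cases. Split $E$ into countably many parts, and permute and reflect the coordinates for each part. We may then assume that $E$ lies in a Lipschitz image of a bounded subset of $\R^{n-1+e}$, and that every $(z,w)\in E$ satisfies
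\begin{equation*}
z=z_G(y,u),\qquad(p_G(y,u),-1)\in N(w;K).
\end{equation*}
Here $G$ is a fixed $C^q$ map, $y$ ranges over a compact subset of its domain, and $u\in[-1,1]^{n-1-k}$.

For small $R>0$, cover $E$ by $CR^{-(n-1+e)}$ balls of radius $R$ centered in $E$. Consider one of them, with center $(z_0,w_0)$ and $z_0=(y_0,G(y_0))$. Put
\begin{equation*}
G_R(y):=\frac{G(y_0+Ry)-G(y_0)}{R},\qquad K_R:=\frac{K-w_0}{R}\cap\B,\qquad\delta:=R^{q-1}.
\end{equation*}
The Taylor polynomial $P$ of $G_R$ at $0$ of degree $\lfloor q\rfloor$ has uniformly bounded coefficients, and it is within $C\delta$ of $G_R$ in $C^1([-1,1]^k)$. Consider the points $\big((z-w)-(z_0-w_0)\big)/R$ that come from the pairs of $E$ in our ball. Their $\delta$-neighborhood lies in the set $X$ of Proposition \ref{poly} for $P$ and $K_R$, with a uniform $L$. They are therefore covered by $C\delta^{-(n-1+\ve)}$ balls of radius $2\delta$.

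Scaling back, we cover $\{z-w\;|\;(z,w)\in E\}$ by
\begin{equation*}
CR^{-(n-1+e)-(q-1)(n-1+\ve)}\le C(R^q)^{-(n-1+e/q+\ve)}
\end{equation*}
balls of radius $2R^q$. Let $R\to0$ and then $\ve\to0$. $\h$\vspace*{0.05in}

When $K$ is a half-space, Theorem \ref{sard} reduces to the classical bound $k/q$ for the dimension of the set of critical values of a $C^q$ function of $k$ variables; see \cite[3.4.3]{F} and \cite{Y}. Negligibility of tangential translations also appears, as a non-osculation hypothesis, in translative integral geometry \cite{RZ}.

\section{Non-Lipschitz Points of Minimal Time Functions}

In this section, $K$ is the closed convex cone generated by $F$. We first record the form of the pointwise criterion that we need. Closely related statements can be found in \cite{CNN,MN,NL}.

\begin{Proposition}\label{contact} If $x\in\Sing\setminus\O$, then there exist $z\in\Pi(x)$ and $v\ne0$ such that $v\in N(z;\O)$, $-v\in N(z-x;K)$, and $\la v,z-x\ra=0$.
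\end{Proposition}
{\bf Proof.} By Theorem \ref{crit}, there are $x_i\to x$ with $t_i:=\T(x_i)\to\T(x)>0$, $v_i\in\widehat\partial\T(x_i)$, and $\lambda_i\downarrow0$ such that $\lambda_iv_i\to v\ne0$. Choose $f_i\in F$ with $z_i:=x_i+t_if_i\in\O$. Along a subsequence, $f_i\to\bar f$ and $z_i\to z:=x+\T(x)\bar f\in\Pi(x)$. For $\omega\in\O$, $f\in F$, and $0<s<t_i$, one has
\begin{equation*}
\T(x_i+\omega-z_i)\le t_i,\qquad\T(x_i-sf)\le t_i+s,\qquad\T(x_i+sf_i)\le t_i-s.
\end{equation*}
These inequalities give $v_i\in\widehat N(z_i;\O)$ and $\la-v_i,f\ra\le1=\la-v_i,f_i\ra$. Multiplying by $\lambda_i$ and passing to the limit, we get $v\in N(z;\O)$ and $\la-v,f\ra\le0=\la v,\bar f\ra$ for all $f\in F$. $\h$\vspace*{0.05in}

Together with Theorem \ref{sard}, this already gives $\dim\Sing\le n-1+(n-1)/q$ for $C^q$ targets. To reach (\ref{main}), we must use the minimality of the time on the strata of dimension $n-1$. Such a stratum $M$ is covered by countably many convex open sets $V$ in which, for suitable orthonormal coordinates,
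\begin{equation}\label{chart}
M\cap V=\{z\in V\;|\;g(z)=0\},\qquad g(z)=z_n-\varphi(z'),
\end{equation}
where $\varphi$ is $C^q$ and $1$-Lipschitz.

\begin{Proposition}\label{flat} Let $M\subseteq\O$ satisfy {\rm(\ref{chart})}, and let $\beta\ge1$. Consider the points $x\in\dom\T\setminus\O$ that have a projection $z\in M\cap V$ with $g(z-s(z-x))=O(s^\beta)$ as $s\downarrow0$. They form a set of dimension at most $n-1+1/\beta$.
\end{Proposition}
{\bf Proof.} Choose such a $z$ for each $x$, and put $w:=z-x$. By minimality, $z-sw\notin\O$ for $0<s\le1$. Hence $g(z-sw)$ has a constant nonzero sign for small $s>0$. By symmetry, we treat only the positive sign. After a countable decomposition, it suffices to consider a set $X$ for which there are constants $L\ge1$ and $c>0$ such that $\operatorname{diam}X<\min\{c/2,1/L\}$ and, for all $x\in X$ and $0<s\le1/L$,
\begin{gather*}
1/L\le\T(x)\le L,\qquad z-sw+L^{-1}\B\subseteq V,\\
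g(z-sw)\le Ls^\beta,\qquad g(z-w/L)\ge c.
\end{gather*}

Let $\delta>0$ be small, and let $x,\tilde x\in X$ satisfy $\|\tilde x'-x'\|\le\delta$ and $\tilde x_n\le x_n-2\delta$. The function
\begin{equation*}
s\mapsto g(\tilde x+(1-s)w)=g(z-sw+\tilde x-x)
\end{equation*}
is positive at $s=1/L$ and is at most $Ls^\beta-\delta$. So it vanishes at some $s\in[(\delta/L)^{1/\beta},1/L]$. The corresponding point belongs to $\O$, and thus
\begin{equation*}
\T(\tilde x)\le(1-s)\T(x)\le\T(x)-L^{-1}(\delta/L)^{1/\beta}.
\end{equation*}
Since $\T$ is bounded on $X$, a vertical column whose base has diameter $\delta$ contains at most $C\delta^{-1/\beta}$ points of $X$ with heights separated by $2\delta$. Therefore $X$ is covered by $C\delta^{-(n-1)-1/\beta}$ balls of radius $3\delta$. $\h$

\begin{Theorem}\label{upper} Let $F\subseteq\R^n$ be a nonempty compact convex set, and let $q\ge1$.\\[1ex]
{\rm(i)} If $\O$ is a $C^q$ target, then $\dim\Sing\le n-1+\min\{1,\max\{1,n-2\}/q\}$.\\
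{\rm(ii)} If $\O$ is a closed $C^q$ submanifold of dimension $k$, then $\dim\Sing\le n-1+\min\{1,k/q\}$.\\
{\rm(iii)} If $\O$ is a $C^q$ domain or a closed $C^q$ hypersurface, then $\dim\Sing\le n-1+1/\min\{q,2\}$.
\end{Theorem}
{\bf Proof.} The set $\Sing\cap\O$ lies in the strata of dimension less than $n$, so it can be ignored. Let $x\in\Sing\setminus\O$. By Proposition \ref{contact} and (\ref{strata}), one has $x=z-w$, where $z\in\Pi(x)$ and $(z,w)$ is a contact pair for $K$ and a stratum $M$ of dimension $k\le n-1$. By Theorem \ref{sard}, the points arising from $M$ form a set of dimension at most $n-1+k/q$. This proves (ii), and it deals with the strata of dimension $k\le n-2$ in (i).

Let $k=n-1$, and use a chart (\ref{chart}). Put $\Theta_j(z,w):=D^jg(z)[w,\ldots,w]$. Proposition \ref{contact} gives $\Theta_1(z,w)=0$. So Proposition \ref{flat} applies with $\beta=\min\{q,2\}$, which proves (iii). If $\Theta_j(z,w)=0$ for all $1\le j\le\lfloor q\rfloor$, then it applies with $\beta=q$, and such points $x$ form a set of dimension at most $n-1+1/q$.

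For every other pair, there is $2\le j\le\lfloor q\rfloor$ with $\Theta_{j-1}(z,w)=0\ne\Theta_j(z,w)$. The function $\Theta_{j-1}$ is $C^1$, and
\begin{equation*}
\la\nabla_z\Theta_{j-1}(z,w),w\ra\ne0=\la\nabla g(z),w\ra.
\end{equation*}
Hence $\nabla_z\Theta_{j-1}$ and $\nabla g$ are linearly independent. By the implicit function theorem, the nearby solutions of $g=\Theta_{j-1}=0$ have the form $(Z(u,w),w)$, where $u\in\R^{n-2}$ and $Z$ is $C^1$. Since $w\in\bd K$, these contact pairs satisfy the hypothesis of Theorem \ref{sard} with $e=n-2$. They contribute a set of dimension at most $n-1+(n-2)/q$, and (i) follows. $\h$\vspace*{0.05in}

The exponent in (iii) is the one known from \cite{CMaN,MNV}. We include it for comparison with the examples; continuity of $\T$ is not needed here. Part (i) has the following immediate consequence.

\begin{Corollary} Let $F$ be a nonempty compact convex set. If $\O$ is a $C^q$ target with $q>\max\{1,n-2\}$, then $\T$ is Lipschitz continuous around almost every point of its domain. If $\O$ is a $C^q$ target for every $q$, then $\dim\Sing\le n-1$.
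\end{Corollary}

\section{Sharpness of the Estimates}

Write the points of $\R^n$ as $(s,b,y)\in\R\times\R\times\R^{n-2}$. All the examples use the same dynamic,
\begin{equation}\label{box}
F:=[0,1]\times[0,1]\times[-1,1]^{n-2}.
\end{equation}

\begin{Proposition}\label{reduce} Let $J\subseteq(0,1)$ be an open interval. Suppose that for each $b\in J$ the minimum
\begin{equation*}
\tau(b):=\min\{s'\;|\;(s',b',y')\in\O,\ b'\ge b\}
\end{equation*}
is attained at a point of $[-1,1]^n$. Then $\T(s,b,y)=\tau(b)-s$ on $U:=(-4,-3)\times J\times(-1,1)^{n-2}$. In particular, $U\cap\O=\emptyset$. If $\tau$ fails to be Lipschitz around each point of a nonempty set $B\subseteq J$, then $\dim(\Sing\cap U)\ge n-1+\dim B$.
\end{Proposition}
{\bf Proof.} Every point $(s',b',y')$ of $(s,b,y)+tF$ has $b'\ge b$ and $s'\le s+t$, so $\T\ge\tau(b)-s$. Since $\tau(b)-s\ge2$, a minimizer in $[-1,1]^n$ is reached at time $\tau(b)-s$. Finally, $\Sing$ contains $(-4,-3)\times B\times(-1,1)^{n-2}$. $\h$\vspace*{0.05in}

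Let us describe the Cantor sets that we use. Fix an integer $m\ge1$ and a real number $\rho\ge1$. For $i\ge0$, put
\begin{equation*}
r_i:=\frac{2^{-i}}{(i+1)!},\qquad
\ell_i:=\begin{cases}2^{-i-1}r_{i+1}^\rho&\mbox{if }\rho\ge m,\\ ((i+1)!)^{-m}&\mbox{if }\rho<m.\end{cases}
\end{equation*}
In both cases $\ell_{i-1}\le C2^{-i}r_i^\rho$. The interval of level $0$ is $[0,\ell_0]$. In each interval of level $i-1$, place $(i+1)^m$ equally spaced closed intervals of length $\ell_i$, the first and last of which contain its endpoints. These are the intervals of level $i$. Denote the parent of $I$ by $I^-$ and its left endpoint by $s_I$. Let $A$ be the set of points that lie in an interval of every level.

If $\rho<m$, the children tile their parent and $A=[0,1]$. If $\rho\ge m$, then $(i+1)^m\ell_i\le\ell_{i-1}/4$. Consecutive children are then separated by \emph{gaps of level $i$}, whose common length $\gamma_i$ is at least $\ell_i$, and the union of all gaps is dense in $[0,\ell_0]$.

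Suppose that $\rho\ge m$, and that a continuous increasing function $H$ maps each gap of level $i$ onto an interval of length at least $c^i\gamma_i^\beta$, where $0<c<1$ and $\beta\ge1$. Then
\begin{equation}\label{dim}
\dim H(A)\ge\frac{m}{\beta\rho}.
\end{equation}
To see this, give mass $((i+1)!)^{-m}$ to each $H(I)$ of level $i$. An interval of length $t\in[c^{i+1}\ell_{i+1}^\beta,c^i\ell_i^\beta)$ meets at most one of these sets. Since $\log(1/t)\sim\beta\rho\,i\log i$, its mass is at most $t^{m/(\beta\rho)+o(1)}$. The mass distribution principle gives (\ref{dim}).

\begin{Proposition}\label{map} Let $H:[0,\ell_0]\to\R$ be increasing and $1$-Lipschitz with $H(0)=0$. Suppose that $H$ is a polynomial of degree at most two on each gap, if there are any. Then there is a $C^\rho$ map $\Phi:\R^m\to\R^2$ such that
\begin{equation*}
\operatorname{gph}H\subseteq\Phi([0,1]^m),\qquad\Phi(\R^m)\subseteq\Gamma:=\{(s,b)\;|\;0\le s\le\ell_0,\ 0\le b\le H(s)\}.
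\end{equation*}
\end{Proposition}
{\bf Proof.} Associate with each interval $I$ of level $i$ a closed cube $Q_I$ of side $r_i$, starting from $[0,1]^m$, so that the concentric doubles $2Q_I$ of the children tile the cube of their parent. Let $\chi_I:\R^m\to[0,1]$ be a rescaled copy of a fixed smooth function, equal to $1$ on $Q_I$ and supported in the interior of $2Q_I$.

Put $a_I:=(s_I,H(s_I))$. For $I$ of level $i\ge1$, define a path $c_I:[0,1]\to\Gamma$ from $a_{I^-}$ to $a_I$ as follows. If $I$ is a first child, the path is constant. Otherwise, let $s_-$ be the right endpoint of the preceding child. The path runs horizontally to the abscissa $s_-$, then vertically to the graph of $H$, and then along the graph to $a_I$. The last leg is constant if there are no gaps. Using fixed time changes that are flat at the ends of the three legs, we make $c_I$ smooth. The $C^l$ norms of the two components of $c_I-a_{I^-}$ are then at most $C_l\ell_{i-1}$ and $C_l|H(I^-)|$, respectively.

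Set $\phi_I:=c_I\circ\chi_I-a_{I^-}$, and let $\Phi_i$ be the sum of the $\phi_I$ of levels $1,\ldots,i$, with $\Phi_0:=0$. By induction, $\Phi_i=c_I\circ\chi_I$ on each $2Q_I$ of level $i$, and $\Phi_i=\Phi_{i-1}$ elsewhere. So every $\Phi_i$ takes values in $\Gamma$. The maps $\phi_I$ of level $i$ have disjoint supports, and
\begin{equation*}
\|D^l\phi_I\|\le C_l\ell_{i-1}r_i^{-l}\le C_l2^{-i}r_i^{\rho-l}\mbox{ for all }l\ge0.
\end{equation*}
Hence $\|\Phi_i-\Phi_{i-1}\|_{C^\rho}\le C2^{-i}$, and $\Phi:=\lim\Phi_i$ is $C^\rho$. On $2Q_I\setminus\operatorname{int}Q_I$, one has $\Phi=c_I\circ\chi_I$, and $\chi_I$ takes every value in $[0,1]$ there. So the compact set $\Phi([0,1]^m)$ contains all the paths $c_I$, and these contain a dense subset of $\operatorname{gph}H$. $\h$

\begin{Example}\label{ex1}{\rm (Submanifolds of dimension $1\le k\le n-2$.) Take $m:=k$ and $\rho:=q$. For a strictly increasing $H$ as in Proposition \ref{map}, the set
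\begin{equation*}
\O:=\{(\Phi(y),y,0)\;|\;y\in\R^k\}\subseteq\R^2\times\R^k\times\R^{n-2-k}
\end{equation*}
is a closed $C^q$ submanifold. Proposition \ref{reduce} applies on $J:=(0,H(\ell_0))$ with the continuous function $\tau=H^{-1}$.

If $q\ge k$, let $H$ be the primitive of the function equal to $1/i$ on the gaps of level $i$ and to $0$ on $A$. Then $\tau$ has slope $i$ on the images of these gaps, so it is not Lipschitz around any point of $H(A)\cap J$. By (\ref{dim}) with $\beta=1$, we get $\dim(\Sing\cap U)\ge n-1+k/q$.

If $q<k$, let $H(s):=|E\cap[0,s]|$, where both the measurable set $E\subseteq\R$ and its complement meet every interval in positive measure. Then $H$ is strictly increasing and $H'=0$ on a dense set. So $\tau$ is Lipschitz on no interval, and $U\subseteq\Sing$.}
\end{Example}

\begin{Example}\label{ex2}{\rm (Cylindrical domains and hypersurfaces.) Take $m=\rho=1$. Fix a smooth function $\varphi:\R\to[0,1]$ that is positive exactly on $(0,1)$. Define $H$ by $H(0)=0$,
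\begin{equation*}
H'(s):=2^{-i}\gamma_i^{q-1}\varphi\big((s-s_-)/\gamma_i\big)\mbox{ on each gap }(s_-,s_+)\mbox{ of level }i,
\end{equation*}
and $H':=0$ elsewhere on $\R$. The part of $H'$ of level $i$ has $C^{q-1}$ norm at most $C2^{-i}$, so $H\in C^q$. Also, $H$ is strictly increasing on $[0,\ell_0]$. For $\O:=\{b\le H(s)\}$ or $\O:=\{b=H(s)\}$, we again have $\tau=H^{-1}$ on $J:=(0,H(\ell_0))$. Since $H'=0$ on $A$, Proposition \ref{reduce} and (\ref{dim}) with $\beta=q$ give $\dim(\Sing\cap U)\ge n-1+1/q$.}
\end{Example}

The next example is the one for domains in higher dimensions. Its boundary has one more derivative than the map $\Phi$ from which it is built.

\begin{Example}\label{ex3}{\rm Let $n\ge3$ and $q\ge2$. Take $m:=n-2$ and $\rho:=\max\{m,q-1\}$, so that $\ell_{i-1}=2^{-i}r_i^\rho\le r_i$. Let $H$ be the primitive of the function equal to $s-s_-$ on each gap $(s_-,s_+)$ and to $0$ on $A$. Then $H$ is strictly increasing, and
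\begin{equation}\label{quad}
H(\sigma)-H(a)\le\tfrac12(\sigma-a)^2\mbox{ for }a\in A,\ a\le\sigma\le\ell_0.
\end{equation}
Use the maps $\phi_I=(\phi_I^1,\phi_I^2)$ and $\Phi_i=(\Phi_i^1,\Phi_i^2)$ from the proof of Proposition \ref{map}. Fix a smooth $\omega:\R\to[0,1]$ equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. For $I$ of level $i\ge1$, put $\omega_I(s):=\omega((s-s_{I^-})/r_i)$, and define
\begin{equation*}
g(s,y):=-s^2+\sum_I\omega_I(s)\Big(\phi_I^2(y)+2(s-s_{I^-})\phi_I^1(y)-\big(\phi_I^1(y)\big)^2\Big).
\end{equation*}
By (\ref{quad}), $|H(I^-)|\le\ell_{i-1}^2$. So the derivatives of order $l$ of a term of level $i$ are bounded by
\begin{equation*}
C_l(\ell_{i-1}^2+r_i\ell_{i-1})r_i^{-l}\le C_l2^{-i}r_i^{\rho+1-l}.
\end{equation*}
Terms of the same level have disjoint supports, and hence $g\in C^{\rho+1}\subseteq C^q$. Let $\O:=\{b\le g(s,y)\}$ or $\O:=\{b=g(s,y)\}$. To compute $\tau$, we compare $g$ with the continuous function
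\begin{equation*}
\mu(s):=\max_{0\le\sigma\le\ell_0}\{H(\sigma)-(s-\sigma)^2\}.
\end{equation*}

Put $G_i(s,y):=\Phi_i^2(y)-(s-\Phi_i^1(y))^2$. Since $\Phi_i$ takes values in $\Gamma$, we have $G_i(s,y)\le\mu(s)$. For $y\in2Q_I$, the factor multiplying $\omega_I$ in the definition of $g$ equals $G_i-G_{i-1}$. If $I'$ is a child of $I$, then $\omega_I=1$ on the support of $\omega_{I'}$, because $3r_{i+1}+\ell_{i-1}\le2r_i$. The weights therefore decrease along each chain of nested cubes, and at each point the partial sums of $g$ are convex combinations of the $G_i$. It follows that $g(s,y)\le\mu(s)$ everywhere.

Let $s\in[0,\ell_0]$ and $a:=\min(A\cap[s,\ell_0])$. Every maximizer $\sigma$ in the definition of $\mu(s)$ lies in $[s,a]$. Indeed, $\sigma<s$ gives less than $\sigma=s$, and by (\ref{quad}), $\sigma>a$ gives less than $\sigma=a$. In particular, $\mu=H$ on $A$. Suppose that $s$ lies in a gap of level $i$, and let $I$ be the child that follows this gap. Then $(\sigma,H(\sigma))=\Phi_i(y)$ for some $y\in2Q_I\setminus\operatorname{int}Q_I$. The weights of $I$ and of its ancestors equal $1$ at $s$, so $g(s,y)=G_i(s,y)=\mu(s)$. By continuity,
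\begin{equation*}
\max_{y\in[0,1]^m}g(s,y)=\mu(s)\mbox{ for all }s\in[0,\ell_0].
\end{equation*}

For $s<s'\le\ell_0$, testing $\mu(s')$ with $\max\{\sigma,s'\}$ shows that $\mu(s')>\mu(s)$. For $s\le0$, one has $\mu(s)\le\mu(0)=0$. Hence Proposition \ref{reduce} applies on $J:=(0,H(\ell_0))$, and $\tau$ is the continuous inverse of $\mu|_{[0,\ell_0]}$. Finally, for $a\in A$ and $a\le s\le\ell_0$, inequality (\ref{quad}) gives
\begin{equation*}
\mu(s)-\mu(a)\le\max_{\sigma\in\R}\big\{\tfrac12(\sigma-a)^2-(s-\sigma)^2\big\}=(s-a)^2.
\end{equation*}
So $\tau$ is not Lipschitz around any point of $H(A)\cap J$. By (\ref{dim}) with $\beta=2$,
\begin{equation*}
\dim(\Sing\cap U)\ge n-1+\min\Big\{\frac12,\frac{n-2}{2q-2}\Big\}.
\end{equation*}}
\end{Example}

\begin{Theorem}\label{sharp} Let $n\ge2$ and $q\ge1$, and let $F$ be the box {\rm(\ref{box})}. Equality is attained in Theorem {\rm\ref{upper}} in each of the following cases:\\[1ex]
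{\rm(a)} in part {\rm(i)}, for all $n$ and $q$, by a closed $C^q$ submanifold;\\
{\rm(b)} in part {\rm(ii)}, for all $q$ and all $1\le k\le n-2$;\\
{\rm(c)} in part {\rm(iii)}, for $q\le\max\{2,n-1\}$, both by a domain and by a hypersurface.\\[1ex]
In each case, the dimension is attained by $\Sing\cap U$ for a nonempty open set $U$, disjoint from $\O$, on which $\T$ is finite and continuous. If $q<k$ in {\rm(b)}, one can have $U\subseteq\Sing$.
\end{Theorem}
{\bf Proof.} Example \ref{ex1} proves (b) and the last assertion. With $k=n-2$, it also proves (a) for $n\ge3$. Example \ref{ex2} proves (a) for $n=2$ and (c) for $q\le2$. Example \ref{ex3} proves (c) for $2\le q\le n-1$. $\h$

\begin{Remark}\label{open}{\rm Within the subclass of $C^q$ domains, Theorem \ref{upper} and Examples \ref{ex2} and \ref{ex3} determine the largest dimension of $\Sing$ whenever $n\le3$ or $q\le n-1$. For $n\ge4$ and $q>n-1$, they show only that its supremum lies between
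\begin{equation*}
n-1+\frac{n-2}{2q-2}\qquad\mbox{and}\qquad n-1+\frac{n-2}{q}.
\end{equation*}
We have not determined this value. Nor do our dimension estimates decide whether $\Sing$ is Lebesgue null for every $C^q$ target at the endpoint $q=\max\{1,n-2\}$.}
\end{Remark}

\end{document}
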